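\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,tcolorbox,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\W}{\mathsf{W}}
\newcommand{\Wk}{\mathsf{W}_{1,k}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\op}{\mathrm{op}}
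\newcommand{\Repair}{\textsc{Repair}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Robust Distribution Learning beyond the $\sqrt{k\eps}$ Rate:\\
Local and Global Corruptions with Unknown Covariance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the estimation of a distribution $P$ on $\R^d$ from samples of which an $\eps$-fraction have been replaced and the rest moved by $\rho$ on average. The loss is the largest 1-Wasserstein error over $k$-dimensional projections. Nietert, Goldfeld and Shafiee gave an efficient algorithm whose error exceeds the sampling error by $O(\sqrt{k\eps}+\rho)$. Later improvements to this rate require the covariance to be close to the identity. We improve it when the covariance is unknown. For any fixed integer $q$, and any sub-Gaussian or log-concave $P$ of unit scale, we use $\tilde O(d^q)$ samples and polynomial time to obtain
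\[
O\bigl(\eps\sqrt k+\eps^{1-\frac1{2q}}k^{a_q}+\rho\bigr),\qquad a_q=\frac{\lceil q/2\rceil}{2q}.
\]
Hence the sub-Gaussian minimax rate $\eps\sqrt k+\rho$ is attainable in polynomial time once $k\ge\eps^{-c}$ for some constant $c>0$, although the minimax rate for $k=1$ is believed to be out of reach. A low-degree lower bound matches both exponents of the middle term, for every $q$. For arbitrary $P$, the same algorithm replaces the $k$ in $\sqrt{k\eps}$ by the sum of the $k$ largest covariance eigenvalues. It is deterministic, is told neither $\rho$ nor anything about $P$, and returns one estimate for all $k$.
\end{abstract}

\section{Introduction}

A data set can be damaged in two ways. A few points may be replaced by arbitrary ones (\emph{global} corruption), and every point may be moved slightly (\emph{local} corruption). \citet{NGS} studied distribution learning when both occur. In their model, samples $X_1,\dots,X_n\sim P$ have empirical measure $P_n$, and an adversary replaces $\eps n$ of them and moves the others by at most $\rho$ on average. An estimate $\hat P_n$ is judged by the \emph{$k$-dimensional max-sliced Wasserstein distance}
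\[
\Wk(\hat P_n,P):=\sup_{U\in\cV_k}\W_1(U_\sharp\hat P_n,U_\sharp P),\qquad \cV_k:=\{U\in\R^{k\times d}:UU^\top=I_k\}.
\]
This loss controls the error of the mean when $k=1$ and equals $\W_1$ when $k=d$. Their main theorem assumes $\Sigma_P\preceq I_d$, small $\eps$, and $n=\Omega(d\log(d)/\eps)$. It gives a polynomial-time filter that, with probability $2/3$, achieves
\begin{equation}\label{eq:NGS}
\Wk(\hat P_n,P)\lesssim\sqrt{k\eps}+\rho+\Wk(P_n,P)\qquad\forall k\in[d].
\end{equation}

For sub-Gaussian and log-concave $P$, they also showed that an intractable estimator does much better in the population limit, with error nearly linear in $\eps$. \citet{PP} achieved those rates efficiently for isotropic $P$. Without isotropy there is a known obstacle. Statistical query lower bounds indicate that estimating a sub-Gaussian mean to error $\eps^{1-1/t}$ takes $d^{\Omega(t)}$ resources \citep{DKKPP}. One might expect the obstacle to persist, or to worsen, as $k$ grows. This leads to our question.
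\begin{quote}
\emph{When the covariance is unknown, how does the best efficiently achievable error depend on the projection dimension $k$?}
\end{quote}

\subsection{Our Results}

We give an algorithm, \Repair, whose only inputs are the corrupted data, $\eps\le0.49$, and an integer $q\ge1$. It runs in time $\mathrm{poly}(n,d^q)$. If $P$ is $1$-sub-Gaussian and $n\ge d^q\log d$, then Theorem~\ref{thm:main} gives
\begin{equation}\label{eq:intro}
\Wk(\hat P_n,P)\lesssim_q\eps\sqrt k+\eps^{1-\frac1{2q}}k^{a_q}+\rho+\Wk(P_n,P)\qquad\forall k\in[d],
\end{equation}
where $a_q=\lceil q/2\rceil/(2q)$. The same bound holds for log-concave $P$ with $\Sigma_P\preceq I_d$, at a logarithmic cost in $n$. The first few cases are as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|cccc}
sample size, up to logarithms & $d$ & $d^2$ & $d^3$ & $d^4$\\\hline
second term of \eqref{eq:intro} & $\eps^{1/2}k^{1/2}$ & $\eps^{3/4}k^{1/4}$ & $\eps^{5/6}k^{1/3}$ & $\eps^{7/8}k^{1/4}$
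\end{tabular}
\end{center}
The first column is \eqref{eq:NGS}. In the other columns the second term grows more slowly than $\sqrt k$, and it is at most $\eps\sqrt k$ exactly when $k^{\lfloor q/2\rfloor}\ge1/\eps$. Error $\eps\sqrt k$ is unavoidable over sub-Gaussian distributions, even with unlimited data and computation. So the computational obstacle disappears as soon as $k$ is a fixed power of $1/\eps$.

The exponents in \eqref{eq:intro}, including their dependence on the parity of $q$, appear to be intrinsic. We prove \eqref{eq:intro} by bounding the distance from $\hat P_n$ to $P_n$. Suppose that $k\gtrsim\log n$ and that $k$ and $1/\eps$ are $d^{o(1)}$. Theorem~\ref{thm:lower} shows that any estimator which beats our bound by a large constant factor, where the second term dominates, solves a certain testing problem. Low-degree polynomials need $d^{q+1-o(1)}$ samples for that problem.

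We also improve \eqref{eq:NGS} under its own hypotheses. For every $P$ with finite covariance, every $n$, and every realization of the sample, the same output satisfies
\begin{equation}\label{eq:intro-spectrum}
\Wk(\hat P_n,P)\lesssim\sqrt{\eps\,\bigl(\lambda_1(\Sigma_P)+\dots+\lambda_k(\Sigma_P)\bigr)}+\rho+\Wk(P_n,P)\qquad\forall k\in[d].
\end{equation}
The first two terms are minimax optimal for every spectrum, and the algorithm does not need to know the spectrum.

The upper bounds rest on two ideas. First, we certify that $\|UX\|^2$ \emph{concentrates around} $k$, rather than that it has bounded moments. This concentration is false for general sub-Gaussian data. However, it implies a bound on a certain norm of the sample, and bounds on norms do pass from Gaussian to sub-Gaussian data. Second, we move suspicious points instead of deleting them. The estimates for different $k$ then lie in one vector space, where they can be glued together at the cost of an absolute constant.

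\subsection{Related Work}

\paragraph{Local and global corruptions.}
The closest works are \citet{NGS} and \citet{PP}. The latter introduced the stronger local adversary that we use, whose budget is measured only on projections. Their Theorem 1.8 gives error $\delta\sqrt k+\rho$ for $(\eps,\delta)$-stable data, with $k$, $\rho$ and $\delta$ as inputs. Stability there requires the covariance to be within $\delta^2/\eps$ of $I_d$. A single eigenvalue below $1/2$ therefore brings the bound back to $\sqrt{k\eps}+\rho$. They also treat unknown covariance by sum-of-squares methods, but only for the mean. Minimax rates for $k=d$ and $\rho=0$ are studied by \citet{NCG}, and \citet{XCH} give a sample selection method under structural assumptions on the outliers. We leave the sampling term $\Wk(P_n,P)$ as it is; see \citet{Boe} for bounds on it.

\paragraph{Sum-of-squares methods.}
\citet{HL} and \citet{KSS} estimate the mean to error $O_q(\eps^{1-1/(2q)})$ when the moments of order $2q$ have sum-of-squares (SoS) certificates. Such certificates exist for all sub-Gaussian distributions \citep{DHPT} and all log-concave distributions \citep{Sto}. The exponent of $\eps$ at $k=1$ is thus known, and the new content of \eqref{eq:intro} is the dependence on $k$. Our certificate bounds a form of resilience \citep{SCV,NCG}. The use of Talagrand's theorem to transfer an SoS certificate from Gaussian data is due to \citet{DHPT}; see also \citet{DHPTb}. Our log-concave argument adapts the Poincar\'e induction of \citet{KSS}.

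\paragraph{Convex relaxation and interpolation.}
The Gaussian rounding in Lemma~\ref{lem:relax} is a version of the little Grothendieck inequality, and \citet{PP} use a rounding of this kind. Our centering step compares each point with an average of other points, as in \citet{SCV}. Other mean estimators with breakdown point near $1/2$ are known \citep{HLZ}. The gluing step uses the discretization of quasi-concave functions from real interpolation theory \citep{BK}.

\paragraph{Computational lower bounds.}
Hiding a moment-matched distribution in a random subspace, and matching moments by a polynomial correction, are techniques of \citet{DKS}. Our low-degree calculation follows a standard pattern; see, e.g., \citet{MW}. Low-degree bounds are evidence of hardness rather than proof, and they can mispredict \citep{JV}.

\subsection{Notation and Preliminaries}

We assume $d\ge2$. We write $\|\cdot\|$ for the Euclidean norm, and $\mu_P,\Sigma_P$ for the mean and covariance of $P$. For $B\succeq0$, let $\Lambda_k(B)$ be the sum of its $k$ largest eigenvalues, and let $\|v\|_B=(v^\top Bv)^{1/2}$. We call $P$ $\sigma$-sub-Gaussian if $\E_Pe^{\langle v,X-\mu_P\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$. The symbols $C$ and $\lesssim$ refer to absolute constants, and a subscript $q$ allows dependence on $q$.

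An \emph{array} is a tuple $u=(u_1,\dots,u_n)$ of points in $\R^d$. For $w\in\R^n$, $v\in\R^d$ and a matrix $B$, the arrays $wu$, $u+v$ and $Bu$ have entries $w_iu_i$, $u_i+v$ and $Bu_i$. With $\cM_k=\{M:0\preceq M\preceq I_d,\ \tr M\le k\}$, define the norms
\[
\|u\|_{1,k}:=\max_{U\in\cV_k}\frac1n\sum_i\|Uu_i\|,\qquad
\sD_k(u):=\max_{M\in\cM_k}\frac1n\sum_i\|u_i\|_M .
\]
The empirical measures of two arrays $u,u'$ are within $\|u-u'\|_{1,k}$ under $\Wk$. The relaxation $\sD_k$ is a concave maximization, so it is tractable.

A \emph{profile} is a sequence $r_1,\dots,r_d\ge0$ such that $r_k$ is nondecreasing and $r_k/\sqrt k$ is nonincreasing. Sums and pointwise infima of profiles are profiles.

We describe the algorithm with exact solutions of convex programs. Solving them to accuracy $\xi$ adds $O(\xi)$ to the error and takes time polynomial also in the input length and $\log(1/\xi)$; see Appendix~\ref{app:time}.

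\section{Robust Distribution Learning}

We first prove a deterministic guarantee, then derive rates from it, and finally turn to computational limits. Proofs not given here are in Appendices~\ref{app:det}--\ref{app:lower}.

\begin{tcolorbox}[colback=white]
\textbf{Setting C:} Let $0<\eps\le0.49$, with $\eps n$ an integer. The clean array $X$ consists of $n$ i.i.d.\ samples from a distribution $P$ with finite covariance, and has empirical measure $P_n$. After seeing $X$, an adversary chooses an array $\tilde X$ and a set $G\subseteq[n]$ of size $(1-\eps)n$. The learner sees only $\tilde X$. The local corruption levels are
\[
\rho_k:=\|\one_G(\tilde X-X)\|_{1,k},\qquad k\in[d].
\]
\end{tcolorbox}

This includes Setting B of \citet{NGS}, with $\rho_k\le\rho_d\le\rho$. Indeed, their constraint gives a partial transport of mass $1-\eps$ and cost at most $\rho$ between the two empirical measures. By integrality of network flows, it can be taken to be a matching of $(1-\eps)n$ pairs. Relabeling $X$ affects none of our bounds. Since $\eps n\gtrsim1$ in their setting, rounding $\eps n$ up changes $\eps$ by at most a constant factor.

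\subsection{A Deterministic Guarantee}\label{sec:det}

The damage that outliers can do is governed by the largest value of $\|\one_Su\|_{1,k}$ over sets $S$ of size $\eps n$. We bound this quantity by a tractable norm.

Fix $q\ge1$ and $k\in[d]$. Let $\cF_j$ be the space of functions on $\cV_k$ given by polynomials of degree at most $j$ in the entries of $U$. Let $\cK$ be the cone of linear functionals $L$ on $\cF_{2q+2}$ such that $L[f^2]\ge0$ for all $f\in\cF_{q+1}$. Call $L\in\cK$ \emph{normalized} if $L[1]=1$.

\begin{definition}[Certificate]
For an array $u$, let
\begin{align*}
\sS_k(u)^2&:=\eps\,\sup\Bigl\{\frac1n\sum_iL_i\bigl[\|Uu_i\|^2\bigr]\ :\ L_i\in\cK,\ \ L-L_i\in\cK,\ \ L[1]=1,\ \ \sum_iL_i[1]\le\eps n\Bigr\},\\
\sN_k(u)&:=\inf_a\bigl\{\sS_k(a)+\sD_k(u-a)\bigr\}.
\end{align*}
\end{definition}

Here $L$ relaxes the choice of a projection, and $L_i$ also records whether $i\in S$. The second summand of $\sN_k$ will absorb the local corruptions, whose higher moments are uncontrolled.

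\begin{tcolorbox}[colback=white]
\textbf{Algorithm 1:} $\Repair(\tilde X,\eps,q)$. Put $n_0=(1-\eps)n$.
\begin{enumerate}
\item \emph{Center.} Consider $w\in[0,1]^n$ and symmetric $W\in\R^{n\times n}$ with $\sum_iw_i=n_0$, $0\le W_{ij}\le w_i$ and $\sum_jW_{ij}=n_0w_i$. Among these, minimize $\sD_1(u)$, where $u_i=\frac1{n_0}\sum_jW_{ij}(\tilde X_i-\tilde X_j)$. Set $c=\frac1{n_0}\sum_iw_i\tilde X_i$.
\item \emph{Shrink.} For each $k\in[d]$, let $w^k$ minimize $\sN_k(w(\tilde X-c))$ over $w\in[0,1]^n$ with $\sum_iw_i\ge n_0$. Set $z^k=c+w^k(\tilde X-c)$.
\item \emph{Glue.} Let $\cC$ be the convex set of pairs $(u,r)$, with $u$ an array and $r$ a profile, such that $\sD_k(u-z^k)\le r_k$ for all $k$. Compute $m_k=\min_{(u,r)\in\cC}r_k$ for each $k$. Find an array $\hat X$ with $\sD_k(\hat X-z^k)\le27m_k$ for all $k$.
\end{enumerate}
Return $\hat X$ and its empirical measure $\hat P_n$.
\end{tcolorbox}

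\begin{theorem}[Oracle inequality]\label{thm:oracle}
Under Setting C, \Repair{} is well defined and runs in time $\mathrm{poly}(n,d^q)$. Let $\mu\in\R^d$, and let $r$ be any profile with $\sN_k(X-\mu)\le r_k$ for all $k$. Then
\[
\Wk(\hat P_n,P_n)\le\|\hat X-X\|_{1,k}\lesssim r_k+\rho_k\qquad\forall k\in[d].
\]
\end{theorem}

\begin{proof}
We use four lemmas, proved in Appendix~\ref{app:det} along with the running time. The first two collect properties of the norms.

\begin{lemma}[Relaxation and splitting]\label{lem:relax}
For every array $u$, the sequence $(\sD_k(u))_k$ is a profile, and $\|u\|_{1,k}\le\sD_k(u)\le3\|u\|_{1,k}$. For each $k$, there is a decomposition $u=a+b$ such that
\[
\sD_l(a)\le\sD_k(u),\qquad\sD_l(b)\le\sqrt{l/k}\;\sD_k(u)\qquad\forall l\in[d].
\]
\end{lemma}

\begin{lemma}[Certificate properties]\label{lem:cert}
Both $\sS_k$ and $\sN_k$ are seminorms. For $w\in[0,1]^n$, $v\in\R^d$ and $B\in\R^{d\times d}$:
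\begin{enumerate}
\item[(i)] $\sN_k(wu)\le\sN_k(u)\le\min\{\sS_k(u),\sD_k(u)\}$;
\item[(ii)] $\|wu\|_{1,k}\le\sN_k(u)$ whenever $\sum_iw_i\le\eps n$;
\item[(iii)] $\sN_k(u+v)\le\sN_k(u)+\eps\|v\|$;
\item[(iv)] $\sS_k(u)^2\le\eps\Lambda_k(\frac1n\sum_iu_iu_i^\top)$ and $\sS_k(Bu)\le\|B\|_\op\sS_k(u)$.
\end{enumerate}
\end{lemma}

By (iii), an error in the center is discounted by a factor $\eps$, so a crude center is enough.

\begin{lemma}[Centering]\label{lem:center}
For all $\mu\in\R^d$, we have $\|c-\mu\|\le7(1-2\eps)^{-2}\|\one_G(\tilde X-\mu)\|_{1,1}$.
\end{lemma}

The last lemma says that the $d$ minima in Step 3 can be attained simultaneously, up to a constant.

\begin{lemma}[Gluing]\label{lem:glue}
For arbitrary arrays $z^1,\dots,z^d$, an array $\hat X$ as in Step 3 exists.
\end{lemma}

Put $\Delta=\one_G(\tilde X-X)$. Lemma~\ref{lem:cert}(ii) with $w\equiv\eps$ gives $\eps\|X-\mu\|_{1,1}\le r_1$. Hence $\eps\|c-\mu\|\lesssim r_1+\rho_1$ by Lemma~\ref{lem:center}, and (iii) yields
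\[
\sN_k(X-c)\lesssim r_k+\rho_k.
\]
Translate so that $c=0$, fix $k$, and write $w=w^k$. The weights $\one_G$ are feasible in Step 2, so (i) gives
\[
\sN_k(w\tilde X)\le\sN_k(\one_GX+\Delta)\le\sN_k(X)+\sD_k(\Delta).
\]
Now decompose
\[
z^k-X=w\Delta-(1-w)\one_GX-\one_{G^c}X+\one_{G^c}w\tilde X.
\]
Each of the weights $(1-w)\one_G$ and $\one_{G^c}$ has sum at most $\eps n$. Applying (ii) to the last three terms,
\[
\|z^k-X\|_{1,k}\le3\sN_k(X)+2\sD_k(\Delta).
\]
Thus $(X,r')\in\cC$ for the profile $r'_k=C(r_k+\sD_k(\Delta))$, and so $m_k\le r'_k$. We conclude that $\sD_k(\hat X-X)\le28r_k'\lesssim r_k+\rho_k$.
\end{proof}

\subsection{Finite-Sample Rates}\label{sec:rates}

It remains to bound the certificate on clean data. Recall $a_q=\lceil q/2\rceil/(2q)\in[\frac14,\frac12]$, and define the profile
\[
\delta_q(k):=\eps\sqrt k+\eps^{1-\frac1{2q}}(k+q)^{a_q}\,q^{\frac12-a_q}.
\]

\begin{theorem}[Main theorem]\label{thm:main}
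Under Setting C, for any integer $q\ge1$, $\Repair(\tilde X,\eps,q)$ returns in time $\mathrm{poly}(n,d^q)$ an estimate $\hat P_n$ with the following guarantees. Each holds for all $k\in[d]$ simultaneously.
\begin{enumerate}
\item[(a)] For every $P$, every $n$, and every realization of $X$,
\[
\Wk(\hat P_n,P)\lesssim\sqrt{\eps\Lambda_k(\Sigma_P)}+\rho_k+\Wk(P_n,P).
\]
\item[(b)] If $P$ is $\sigma$-sub-Gaussian and $n\ge d^q\log d$, then with probability at least $1-2e^{-3\eps n}\ge0.9$,
\[
\Wk(\hat P_n,P_n)\lesssim\sigma\delta_q(k)+\rho_k.
\]
\item[(c)] If $P$ is log-concave, $\Sigma_P\preceq\sigma^2I_d$ and $n\ge(d\log^3n)^q$, then with probability at least $0.9$,
\[
\Wk(\hat P_n,P_n)\lesssim_q\sigma\delta_q(k)+\rho_k.
\]
\end{enumerate}
\end{theorem}

Bound \eqref{eq:intro} follows from (b) by the triangle inequality. Part (c) uses the recently proved Kannan--Lov\'asz--Simonovits (KLS) conjecture \citep{BKL,BaKa}. Parts (a) and (b) do not.

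The key to (b) and (c) is the choice of polynomial in the certificate. Define
\[
\psi_{2j}(T)=(T-k)^{2j},\qquad\psi_{2j+1}(T)=T\,(T-k)^{2j}.
\]
Both become sums of squares upon substituting $T=\|Uz\|^2$.

\begin{lemma}[Thin-shell certificate]\label{lem:shell}
Let $Z$ be a random vector in $\R^d$ with a density and finite moments. Let $H(z)$ list an orthonormal basis, under the law of $Z$, of the polynomials of degree at most $q$. For an array $u$, set
\[
\Gamma=\frac1n\sum_iH(u_i)H(u_i)^\top,\qquad b_q=\sup_{L\ \mathrm{normalized}}L\bigl[\E\,\psi_q(\|UZ\|^2)\bigr].
\]
Then $\sS_k(u)\le2\eps\sqrt k+2\eps^{1-\frac1{2q}}\bigl(b_q\|\Gamma\|_\op\bigr)^{\frac1{2q}}$.
\end{lemma}

For standard Gaussian $Z$, the variable $\|UZ\|^2$ is $\chi^2_k$ and fluctuates at scale $\sqrt k$. So $b_q\lesssim_qk^{\lceil q/2\rceil}$, which is the source of the exponent $a_q$. The usual choice $T^q$ would give $k^q$ instead, and hence the rate $\eps^{1-1/(2q)}\sqrt k$, which does not reach $\eps\sqrt k$ at any fixed degree.

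Next we compare these rates with the information-theoretic limits, which follow from standard two-point arguments.

\begin{proposition}[Minimax lower bounds]\label{prop:minimax}
Fix $n$, $k$, $\rho\ge0$ and $\Sigma\succeq0$, and consider adversaries in Setting C with $\rho_d\le\rho$. In the worst case over $\{P:\Sigma_P\preceq\Sigma\}$, every estimator has $\Wk(\hat P,P)\gtrsim\sqrt{\eps\Lambda_k(\Sigma)}+\rho$ with probability at least $1/3$. Over $1$-sub-Gaussian $P$, the same holds with the bound $\eps\sqrt{k+\log(1/\eps)}+\rho$.
\end{proposition}

\begin{corollary}[Minimax rate in polynomial time]\label{cor:opt}
Fix $\gamma>0$ and take $q=2\lceil1/\gamma\rceil$. If $P$ is $1$-sub-Gaussian and $n\ge d^q\log d$, then \Repair{} runs in time $\mathrm{poly}(n)$, and with probability at least $0.9$,
\[
\Wk(\hat P_n,P)\lesssim_q\eps\sqrt k+\rho_k+\Wk(P_n,P)\qquad\text{for all }\eps^{-\gamma}\le k\le d.
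\]
With $q=\lceil\log(1/\eps)\rceil$ instead, the bound holds for all $k\in[d]$, with $\eps\sqrt{k+\log(1/\eps)}$ as its first term and an absolute constant. In both cases the corruption terms are minimax optimal.
\end{corollary}

\begin{proof}
We have $\delta_q(k)\lesssim_q\eps\sqrt k\,\bigl(1+(\eps k^{\lfloor q/2\rfloor})^{-1/(2q)}\bigr)$ and $\delta_q(k)\le2\eps^{1-1/(2q)}\sqrt{k+q}$. Apply Theorem~\ref{thm:main}(b) and Proposition~\ref{prop:minimax}.
\end{proof}

\begin{remark}[Comparison to \citealp{PP}]
For isotropic sub-Gaussian $P$, their corruption error is $\eps\sqrt{k\log(1/\eps)}+\rho_k$. For $k\ge\eps^{-\gamma}$, Corollary~\ref{cor:opt} removes both the isotropy assumption and the logarithm, at the price of a larger polynomial sample size. For isotropic $P$ and small $k$, their polynomial-time bound remains better than ours.
\end{remark}

\subsection{Computational Limits}\label{sec:lower}

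We now consider the regime where the second term of $\delta_q(k)$ dominates. The reduction below applies to any estimator that returns a finitely supported measure. The estimator need not reweight or label the input points.

\begin{theorem}[Low-degree lower bound]\label{thm:lower}
For each $q\ge1$ there is $c_q>0$ with the following property. Suppose that $C\log n\le k\le d$, $\eps k^{\lfloor q/2\rfloor}\le c_q$ and $n\ge kd/\eps^2$. Then there are distributions $(Q_U)_{U\in\cV_k}$ on $\R^d$ for which (i) and (ii) hold. Here $\mathbb P_0=\cN(0,I_d)^{\otimes n}$, and $\mathbb P_1=\E_U[Q_U^{\otimes n}]$ with $U$ uniform.
\begin{enumerate}
\item[(i)] Consider Setting C in dimension $d+k$, with no local corruption. Suppose that an estimator, for every $1$-sub-Gaussian $P$ and every adversary, returns a finitely supported $\hat P$ such that
\[
\W_{1,2k}(\hat P,P_n)\le c_q\,\eps^{1-\frac1{2q}}k^{a_q}
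\]
with probability at least $0.9$. Then one call to it and polynomial additional time distinguish $\mathbb P_0$ from $\mathbb P_1$, with both error probabilities at most $1/5$.
\item[(ii)] If $\theta:=Ck^2(k+t)/(\eps^2d)\le1$, then every polynomial $f$ of degree at most $t$ satisfies
\[
\bigl(\E_{\mathbb P_1}f-\E_{\mathbb P_0}f\bigr)^2\le\bigl(e^{n\theta^{q+1}}-1\bigr)\Var_{\mathbb P_0}f.
\]
\end{enumerate}
\end{theorem}

If $k$, $1/\eps$ and $t$ are $d^{o(1)}$, and $n\le d^{q+1-\Omega(1)}$, then the factor in (ii) tends to zero. Under the low-degree heuristic, and within the hypotheses of the theorem, Theorem~\ref{thm:main}(b) is therefore optimal among efficient estimators for $d^q\log d\le n\le d^{q+1-\Omega(1)}$, up to a constant depending on $q$.

\section{Robust Stochastic Optimization}

\citet{NGS} turn a bound on $\Wk(\hat P_n,P)$ into an excess risk bound for Wasserstein distributionally robust optimization, so Theorem~\ref{thm:main} improves that application directly. That route pays the sampling term $\Wk(P_n,P)$, which can decay as slowly as $n^{-1/k}$ and so hide our gain when $k$ is large. Since (b) controls the distance to $P_n$, one can pay the generalization error of the loss class instead.

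\begin{corollary}
Let $\cL$ be a family of losses of the form $\ell(x)=f(Ux)$, where $U\in\cV_k$ and the $1$-Lipschitz function $f$ may depend on $\ell$. Let $\hat\ell$ minimize $\E_{\hat P_n}[\ell]$ over $\cL$. On the event of Theorem~\ref{thm:main}(b),
\[
\E_P[\hat\ell]-\inf_{\ell\in\cL}\E_P[\ell]\lesssim\sigma\delta_q(k)+\rho_k+\sup_{\ell\in\cL}\bigl|\E_{P_n}[\ell]-\E_P[\ell]\bigr|.
\]
\end{corollary}

\begin{proof}
The left side is at most $2\sup_\ell|\E_{\hat P_n}[\ell]-\E_P[\ell]|$. Moreover, $|\E_{\hat P_n}[\ell]-\E_{P_n}[\ell]|\le\Wk(\hat P_n,P_n)$ for each $\ell\in\cL$.
\end{proof}

\section{Concluding Remarks and Future Work}

With unknown covariance, the gap between efficient and minimax rates for sub-Gaussian distribution learning shrinks as $k$ grows, and it closes at $k=\eps^{-\Omega(1)}$. Several questions remain.
\begin{itemize}
\item Theorem~\ref{thm:lower} concerns the distance to $P_n$ and needs $k\gtrsim\log n$. Does the same tradeoff govern the distance to $P$ when $k$ is smaller and the sampling error is negligible?
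\item We make no optimality claim for log-concave distributions. What is the best efficient rate for that class?
\item \Repair{} solves large semidefinite programs. Can a spectral filter achieve \eqref{eq:intro-spectrum}, or the case $q=2$ of \eqref{eq:intro}?
\end{itemize}

\appendix

\section{Proofs for Section~\ref{sec:det}}\label{app:det}

\subsection{Proof of Lemma~\ref{lem:relax}}

For $k\le l$ we have $\cM_k\subseteq\cM_l\subseteq(l/k)\cM_k$, which gives the profile property. Also $U^\top U\in\cM_k$ for $U\in\cV_k$, so $\|u\|_{1,k}\le\sD_k(u)$.

Given $M\in\cM_k$, let $A=\mathbf GM^{1/2}/\E\|g\|$, where $\mathbf G\in\R^{k\times d}$ and $g\in\R^k$ have i.i.d.\ standard Gaussian entries. We have $\E\|g\|\ge\sqrt{2k/\pi}$. The Chevet--Gordon inequality gives $\E\|\mathbf GM^{1/2}\|_\op\le\sqrt{k\|M\|_\op}+\sqrt{\tr M}\le2\sqrt k$. Therefore
\begin{equation}\label{eq:round}
\E\|Av\|=\|v\|_M\quad\forall v,\qquad\E\|A\|_\op\le3,\qquad\E A^\top A\preceq2M.
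\end{equation}
Each realization factors as $A=A'U$, with $U\in\cV_k$ and $\|A'\|_\op=\|A\|_\op$. So $\frac1n\sum_i\|Au_i\|\le\|A\|_\op\|u\|_{1,k}$. Taking expectations gives $\sD_k(u)\le3\|u\|_{1,k}$.

For the splitting, omit from all sums the indices with $u_i=0$. Let $M_*$ attain $s:=\sD_k(u)$, and put $p_i=\|u_i\|_{M_*}$. Every $p_i$ is positive. Otherwise, passing to $(1-t)M_*+t(k/d)I_d$ would gain order $\sqrt t$ and lose only $O(t)$.

Let $B=\frac1n\sum_iu_iu_i^\top/p_i$. First-order optimality gives $\tr(BM)\le\tr(BM_*)=s$ for all $M\in\cM_k$, so $\Lambda_k(B)\le s$. Since $\frac1n\sum_ip_i=s$, Cauchy--Schwarz gives
\[
\frac1n\sum_i\|u_i\|_M\le\sqrt{s\tr(BM)}\qquad\forall M\succeq0.
\]
Let $\Pi$ project onto $k$ leading eigenvectors of $B$, and take $a=\Pi u$ and $b=(I-\Pi)u$. For $M\in\cM_l$, we have $\tr(B\Pi M\Pi)\le\Lambda_k(B)\le s$. The remaining eigenvalues of $B$ are at most $s/k$, so $\tr(B(I-\Pi)M(I-\Pi))\le ls/k$. Both claimed bounds follow. \qed

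\subsection{Proof of Lemma~\ref{lem:cert}}

For feasible $(L,L_1,\dots,L_n)$, put $M_i=L_i[U^\top U]$ and $M=L[U^\top U]$. On $\cV_k$, both $\|Uv\|^2$ and $\|v\|^2-\|Uv\|^2=\|v-U^\top Uv\|^2$ are sums of squares of elements of $\cF_2$. Also $\tr U^\top U=k$. Hence
\[
0\preceq M_i\preceq M,\qquad M\in\cM_k,\qquad M_i\preceq L_i[1]\,I_d.
\]
So $\sS_k(u)=\sup(\frac\eps n\sum_i\|u_i\|_{M_i}^2)^{1/2}$ is a seminorm that satisfies $\sS_k(wu)\le\sS_k(u)$ and the first bound in (iv). On a constant array $v$, it is at most $\eps\|v\|$. An infimal convolution of seminorms is a seminorm, and $\sD_k(wu)\le\sD_k(u)$. This gives (i) and (iii).

For (ii), let $L$ be evaluation at a fixed $U\in\cV_k$, and let $L_i=w_iL$. This choice is feasible, so
\[
\frac1n\sum_iw_i\|Ua_i\|\le\Bigl(\frac\eps n\sum_iw_i\|Ua_i\|^2\Bigr)^{1/2}\le\sS_k(a).
\]
Thus $\|wu\|_{1,k}\le\sS_k(a)+\sD_k(u-a)$ for every $a$.

Finally, the feasible set is invariant under $U\mapsto UO$ for orthogonal $O$, so $\sS_k(Ou)=\sS_k(u)$. Every contraction is a convex combination of orthogonal matrices. This gives the second bound in (iv). \qed

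\subsection{Proof of Lemma~\ref{lem:center}}

Let $s=\|\one_G(\tilde X-\mu)\|_{1,1}$, and let $\bar x$ be the average of $\tilde X_i$ over $G$. The choice $w=\one_G$, $W=ww^\top$ is feasible and gives the array $\one_G(\tilde X-\bar x)$. Since $(1-\eps)\|\bar x-\mu\|\le s$, this array has $\|\cdot\|_{1,1}$ norm at most $2s$. By Lemma~\ref{lem:relax}, the optimal $(w,W)$ therefore has $\|u\|_{1,1}\le6s$.

Fix a unit vector $v$ and set $f_i=\langle v,\tilde X_i-c\rangle$. As $\sum_jw_jf_j=0$,
\[
\langle v,u_i\rangle=w_if_i+\frac1{n_0}\sum_j(w_j-W_{ij})f_j.
\]
By symmetry of $W$, we have $w_j-W_{ij}\ge0$ and $\sum_i(w_j-W_{ij})=(n-n_0)w_j$. Hence
\[
6sn\ge\sum_i|\langle v,u_i\rangle|\ge\Bigl(1-\frac{n-n_0}{n_0}\Bigr)\sum_iw_i|f_i|\ge(1-2\eps)\sum_iw_i|f_i|.
\]
Since $\sum_{i\in G}w_i\ge(1-2\eps)n$, we conclude that
\[
(1-2\eps)|\langle v,c-\mu\rangle|\le\frac1n\sum_{i\in G}w_i\bigl(|f_i|+|\langle v,\tilde X_i-\mu\rangle|\bigr)\le\frac{6s}{1-2\eps}+s.
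\]
Maximizing over $v$ gives the lemma. \qed

\subsection{Proof of Lemma~\ref{lem:glue}}

The set $\cC$ is nonempty and closed, and a bound on one $r_k$ bounds the whole pair $(u,r)$. So each $m_k$ is attained, say at $(u^k,r^k)$. The sequence $m$ is an infimum of profiles, hence a profile. If $m_1=0$, then $r^1\equiv0$ and we take $\hat X=u^1$. Assume $m_1>0$.

\emph{Blocks.} Define nodes $1=k_0<\dots<k_J=d$ as follows, writing $\alpha_j=m_{k_j}$ and $\beta_j=m_{k_j}/\sqrt{k_j}$. Given $k_j<d$, let $k_{j+1}$ be the least $k\in(k_j,d]$ such that
\begin{equation}\label{eq:node}
m_k\ge2\alpha_j\quad\text{and}\quad m_k/\sqrt k\le\beta_j/2,
\end{equation}
or $d$ if there is none. Then $\alpha_{j+1}\ge2\alpha_j$ and $\beta_{j+1}\le\beta_j/2$ for $j\le J-2$. For every $j<J$, the index $k=k_{j+1}-1$ violates \eqref{eq:node}. Moreover $m_{k+1}\le\sqrt2\,m_k$ and $m_{k+1}/\sqrt{k+1}\ge m_k/\sqrt{2k}$. So either $\alpha_{j+1}\le3\alpha_j$ or $\beta_j\le3\beta_{j+1}$.

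\emph{One array per block.} Let $k_j\le l\le k_{j+1}$. In the first case put $v^j=u^{k_{j+1}}$, whose profile at $l$ is at most $\alpha_{j+1}\le3\alpha_j\le3m_l$. Otherwise put $v^j=u^{k_j}$, whose profile at $l$ is at most $\sqrt l\beta_j\le3\sqrt l\beta_{j+1}\le3m_l$. In both cases,
\begin{equation}\label{eq:block}
\sD_l(v^j-z^l)\le3m_l\qquad\text{for }k_j\le l\le k_{j+1}.
\end{equation}

\emph{Joining the blocks.} For $1\le i\le J-1$, applying \eqref{eq:block} at the shared node gives $\sD_{k_i}(v^i-v^{i-1})\le6\alpha_i$. By Lemma~\ref{lem:relax}, we can write $v^i-v^{i-1}=a^i+b^i$, with $\sD_l(a^i)\le6\alpha_i$ and $\sD_l(b^i)\le6\sqrt l\beta_i$ for all $l$. Set $\hat X=v^0+\sum_{i=1}^{J-1}b^i$. For each $j$,
\[
\hat X-v^j=-\sum_{1\le i\le j}a^i+\sum_{j<i<J}b^i.
\]
The bounds on both sums are geometric. For $k_j\le l\le k_{j+1}$, we obtain
\[
\sD_l(\hat X-v^j)\le12\alpha_j+12\sqrt l\beta_{j+1}\le24m_l.
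\]
Adding \eqref{eq:block} completes the proof. \qed

\subsection{Running Time}\label{app:time}

The value $\sS_k(u)^2$ is that of a semidefinite program of size $\mathrm{poly}(n,d^q)$. Its feasible set is bounded, because $\|U\|_F^2=k$ on $\cV_k$. If $L_0$ is integration against the uniform measure on $\cV_k$, then $L=L_0$, $L_i=\frac\eps2L_0$ is strictly feasible.

This point and a basis of $\cF_{2q+2}$ can be computed exactly. On polynomials of degree at most $4q+4$, the functional $L_0$ is the only one that has $L_0[1]=1$, is invariant under $U\mapsto UO$, and vanishes on multiples of the entries of $UU^\top-I_k$. This is because every invariant polynomial is a polynomial in $UU^\top$. Invariance need only be imposed for infinitesimal rotations and one reflection, so these conditions form a rational linear system of size $d^{O(q)}$. The kernel of the resulting moment matrix consists of the polynomials that vanish on $\cV_k$.

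Thus the ellipsoid method evaluates $\sS_k$ and $\sD_k$ to any accuracy in polynomial time \citep{GLS}. Steps 1--3 consist of $O(d)$ convex programs in these functions. In Step 2 we optimize jointly over $w$ and $a$, and we find $\hat X$ by minimizing $\max_k\{\sD_k(\,\cdot-z^k)-27m_k\}$. All array and profile variables may be restricted to a ball of radius $\mathrm{poly}(n,d)(1+\max_i\|\tilde X_i\|)$, so the ellipsoid method applies again. The error analysis uses optimality only to compare objective values. An additive error $\xi$ in these values therefore adds $O(\xi)$ to the final bound.

\section{Proofs for Section~\ref{sec:rates}}\label{app:rates}

We use the following known results.
\begin{enumerate}
\item[(F1)] \emph{Talagrand's comparison theorem} \citep[Section 8.6]{Ver}. Let $Y\in\R^N$ be centered and $1$-sub-Gaussian, let $g\sim\cN(0,I_N)$, and let $F$ be a seminorm with $F\le\beta\|\cdot\|$. Then $F(Y)\le C(\E F(g)+s\beta)$ with probability at least $1-2e^{-s^2}$.
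\item[(F2)] \citep[Theorem 5.1]{Tro}. For independent positive semidefinite $p\times p$ matrices $T_i$,
\[
\E\Bigl\|\sum_iT_i\Bigr\|_\op\lesssim\Bigl\|\sum_i\E T_i\Bigr\|_\op+\log(2p)\,\E\max_i\|T_i\|_\op.
\]
\item[(F3)] \citep{CW}. Under a log-concave law, every polynomial $f$ of degree at most $q$ satisfies $\|f\|_{L^{2s}}\le(Cs)^q\|f\|_{L^2}$ for $s\ge1$.
\item[(F4)] \emph{The KLS theorem} (\citealp[Theorem 1.1]{BKL}; \citealp{BaKa}). There is an absolute constant $\kappa$ such that $\Var f(Z)\le\kappa\,\E\|\nabla f(Z)\|^2$ for every isotropic log-concave $Z$ and every polynomial $f$.
\item[(F5)] \emph{Mehler's formula.} For the orthonormal Hermite polynomials $h_\alpha$ on $\R^d$ and $0<s\le1/4$,
\[
\sum_\alpha s^{|\alpha|}h_\alpha(z)^2=(1-s^2)^{-d/2}e^{s\|z\|^2/(1+s)}\le e^{s(d+\|z\|^2)}.
\]
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:shell}}

Let $(L,L_1,\dots,L_n)$ be feasible, and put $T_i=\|Uu_i\|^2$. The function $\psi_q(\|Uz\|^2)$ is a sum of squares of polynomials that have degree at most $q$ in $U$ and at most $q$ in $z$. Expanding these in the basis $H$ gives $L[\psi_q(\|Uz\|^2)]=H(z)^\top KH(z)$ for some $K\succeq0$. Taking expectations at $z=Z$ shows that $\tr K\le b_q$. Therefore
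\begin{equation}\label{eq:emp}
\frac1n\sum_iL[\psi_q(T_i)]=\tr(K\Gamma)\le B:=b_q\|\Gamma\|_\op.
\end{equation}

Let $\tau=2k+2(B/\eps)^{1/q}$. We claim that
\[
\tau+2^q\tau^{1-q}\psi_q(T)-T\ge0\qquad\forall T\ge0.
\]
For $T\le\tau$, this holds because $\psi_q(T)\ge0$. For $T\ge\tau\ge2k$, it holds because $\psi_q(T)\ge(T/2)^q$. By the Markov--Luk\'acs theorem, a polynomial of degree at most $q$ that is nonnegative on $[0,\infty)$ can be written as $f(T)^2+Tg(T)^2$, with both summands of degree at most $q$. Substituting $T=T_i$ gives a sum of squares of elements of $\cF_q$. Since $L_i$ and $L-L_i$ lie in $\cK$,
\[
L_i[T_i]\le\tau L_i[1]+2^q\tau^{1-q}L_i[\psi_q(T_i)]\le\tau L_i[1]+2^q\tau^{1-q}L[\psi_q(T_i)].
\]
Average over $i$, and use \eqref{eq:emp} together with $2^q\tau^{-q}B\le\eps$. This gives $\sS_k(u)^2\le2\eps^2\tau$, which implies the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

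In each part we exhibit a profile $r$ for Theorem~\ref{thm:oracle}, with $\mu=\mu_P$. Write $u=X-\mu_P$.

\paragraph{Part (a).}
Define
\[
r_k=\inf_a\Bigl\{\sqrt{\eps\Lambda_k\bigl(\tfrac1n\textstyle\sum_ia_ia_i^\top\bigr)}+\sD_k(u-a)\Bigr\}.
\]
This is an infimum of profiles, and $\sN_k(u)\le r_k$ by Lemma~\ref{lem:cert}(iv). Fix $\tau>0$. For $w\in[0,1]^n$ and $M\in\cM_k$, set
\[
\phi(w,M)=\frac1n\sum_i\Bigl(\frac{w_i^2\|u_i\|_M^2}{2\tau}+(1-w_i)\|u_i\|_M\Bigr).
\]
Taking $a=wu$ and using $\sqrt{\eps\Lambda}\le\eps\tau/2+\Lambda/(2\tau)$, we get $r_k\le\eps\tau/2+2\max_M\phi(w,M)$. The function $\phi$ is continuous, convex in $w$ and concave in $M$. By the minimax theorem,
\[
r_k\le\frac{\eps\tau}2+2\max_{M\in\cM_k}\frac1n\sum_ih(\|u_i\|_M),\qquad
h(s)=\begin{cases}s^2/(2\tau),&s\le\tau,\\ s-\tau/2,&s>\tau.\end{cases}
\]
Here $h$ is convex, $1$-Lipschitz, and at most $s^2/(2\tau)$.

Fix $M$ and take $A=A'U$ as in \eqref{eq:round}. The map $x\mapsto h(\|A(x-\mu_P)\|)$ is an $\|A\|_\op$-Lipschitz function of $Ux$. By Jensen's inequality and \eqref{eq:round},
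\begin{align*}
\frac1n\sum_ih(\|u_i\|_M)&\le\E_A\frac1n\sum_ih(\|Au_i\|)
\le\E_A\Bigl[\frac{\tr(A\Sigma_PA^\top)}{2\tau}+\|A\|_\op\Wk(P_n,P)\Bigr]\\
&\le\frac{\Lambda_k(\Sigma_P)}\tau+3\Wk(P_n,P).
\end{align*}
Optimizing over $\tau$ gives $r_k\le2\sqrt{\eps\Lambda_k(\Sigma_P)}+6\Wk(P_n,P)$. Theorem~\ref{thm:oracle} and the triangle inequality give (a).

\paragraph{Part (b).}
Consider the seminorm $F(a)=\max_k\sS_k(a)/\delta_q(k)$. We first bound it on an array $g$ of independent $\cN(0,I_d)$ vectors, using Lemma~\ref{lem:shell} with the Hermite basis.

For every $U\in\cV_k$, the variable $T=\|Ug_1\|^2$ is $\chi_k^2$. It satisfies $\|T-k\|_{L^q}\lesssim\sqrt{q(k+q)}$ and $\|T\|_{L^q}\lesssim k+q$. So $\E\psi_q(\|Ug_1\|^2)$ is a constant function on $\cV_k$, and H\"older's inequality gives
\[
b_q\le C^q(k+q)^{\lceil q/2\rceil}q^{\lfloor q/2\rfloor}.
\]
The matrix $\Gamma$ does not depend on $k$. Hence $F(g)\lesssim1+\|\Gamma\|_\op^{1/(2q)}$.

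We have $\E\Gamma=I_p$, where $p\le(d+1)^q$. Apply (F5) with $s=1/(8d)$, followed by Jensen's inequality and $\E e^{\|g_1\|^2/4}=2^{d/2}$:
\[
\E\max_i\|H(g_i)\|^2\le(8d)^qe^{1/8}\,\E\max_ie^{\|g_i\|^2/(8d)}\le(8d)^qe^{1/8}\bigl(n2^{d/2}\bigr)^{\frac1{2d}}.
\]
By (F2), $\E\|\Gamma\|_\op\lesssim1+q(8d)^q\log(d)\,n^{\frac1{2d}-1}$. This bound decreases in $n$, and it is at most $C^q$ at $n=d^q\log d$. Thus $\E F(g)\lesssim1$.

The array $u/\sigma$ is a centered $1$-sub-Gaussian vector in $\R^{nd}$. By Lemma~\ref{lem:cert}(iv) and $\delta_q(k)\ge\eps$, we have $F(a)\le(\eps n)^{-1/2}(\sum_i\|a_i\|^2)^{1/2}$. Now (F1) with $s^2=3\eps n$ gives $F(u)\le C\sigma$ with probability at least $1-2e^{-3\eps n}$. On this event we take $r_k=C\sigma\delta_q(k)$.

\paragraph{Part (c).}
Write $u_i=\Sigma_P^{1/2}Z_i$, where the $Z_i$ are i.i.d.\ copies of an isotropic log-concave vector $Z\in\R^d$. If $\Sigma_P$ is singular, we add independent Gaussian coordinates to form $Z$. By Lemma~\ref{lem:cert}(iv), $\sS_k(u)\le\sigma\sS_k(Z_1,\dots,Z_n)$. We apply Lemma~\ref{lem:shell} to the latter array.

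By (F3) with $s=\log n$, we have $\E\max_i\|H(Z_i)\|^2\le e\,p\,(C\log n)^{2q}$. Then (F2) and $n\ge(d\log^3n)^q$ give $\E\|\Gamma\|_\op\le C^q$. So $\|\Gamma\|_\op\le10C^q$ with probability at least $0.9$. It remains to show that $b_q\lesssim_qk^{\lceil q/2\rceil}$.

Write $f\preceq f'$ if $f'-f$ is a sum of squares of elements of $\cF_{q+1}$. Put $T=\|UZ\|^2$, $Y=T-k$ and $\Psi_j=\E\psi_j(T)$, so that $\Psi_0=1$ and $\Psi_1=k$. The Poincar\'e inequality (F4) and Bessel's inequality $\|\E[f(Z)Z]\|^2\le\E f(Z)^2$ each say that a quadratic form in the coefficients of $f$ is positive semidefinite. They therefore hold in the order $\preceq$ when those coefficients lie in $\cF_q$.

Let $2\le2j\le q$. Since $\|\nabla Y\|^2=4T$ on $\cV_k$, applying (F4) to $Y^j$ gives
\[
\Psi_{2j}\preceq(\E Y^j)^2+4\kappa j^2\Psi_{2j-1}.
\]
As $\E Y=0$, the case $j=1$ shows that $4\kappa k-\Psi_2$ is a sum of squares of elements of $\cF_2$. If $Y'$ is formed from an independent copy of $Z$, then
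\[
\Psi_2\Psi_{2j-2}-(\E Y^j)^2=\tfrac12\E\bigl(Y\,Y'^{\,j-1}-Y'\,Y^{j-1}\bigr)^2.
\]
Combining these facts,
\begin{equation}\label{eq:even}
\Psi_{2j}\preceq4\kappa k\,\Psi_{2j-2}+4\kappa j^2\Psi_{2j-1}.
\end{equation}

Let $3\le2j+1\le q$, and apply (F4) to each coordinate of $Y^jUZ$. The mean of this vector satisfies $\|U\E[Y^jZ]\|^2\preceq\|\E[Y^jZ]\|^2\preceq\Psi_{2j}$. Its Jacobian is $Y^jU+2jY^{j-1}UZ(U^\top UZ)^\top$, whose squared Frobenius norm is
\[
\preceq2kY^{2j}+8j^2Y^{2j-2}T^2\preceq(2k+16j^2)Y^{2j}+16j^2k^2Y^{2j-2}.
\]
Hence
\begin{equation}\label{eq:odd}
\Psi_{2j+1}\preceq(1+2\kappa k+16\kappa j^2)\Psi_{2j}+16\kappa j^2k^2\,\Psi_{2j-2}.
\end{equation}
Every polynomial squared above has degree at most $q+1$ in $U$. Applying a normalized $L$ to \eqref{eq:even} and \eqref{eq:odd}, induction gives $L[\Psi_j]\lesssim_qk^{\lceil j/2\rceil}$ for all $j\le q$. We may thus take $r_k=C_q\sigma\delta_q(k)$. \qed

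\subsection{Proof of Proposition~\ref{prop:minimax}}

We compare $\delta_0$ with an alternative $P'$ under which the adversary can produce the all-zero array with probability at least $3/4$. On that input, the estimate is at distance at least $\frac12\Wk(\delta_0,P')=\frac12\max_U\E_{P'}\|UX\|$ from one of the two distributions with probability at least $1/2$. So this error occurs with probability at least $3/8$ under one of them.

The choice $P'=\delta_{\rho e_1}$ gives the term $\rho$. For the other terms take $P'=(1-\frac\eps4)\delta_0+\frac\eps4R$. By Markov's inequality, at most $\eps n$ samples are nonzero with probability at least $3/4$. The choice $R=\cN(0,4\Sigma/\eps)$ has $\Sigma_{P'}=\Sigma$ and gives $\sqrt{\eps\Lambda_k(\Sigma)}$. The choices $R=\cN(0,I_d)$ and $R=\mathrm{Unif}\{\pm\sqrt{\log(4/\eps)}\,e_1\}$ give $\eps\sqrt k$ and $\eps\sqrt{\log(1/\eps)}$. In these last two cases $P'$ is symmetric, and its even moments are at most those of a standard Gaussian, so it is $1$-sub-Gaussian. In the last case this uses $\frac\eps4\log^j(4/\eps)\le j!\le(2j-1)!!$. \qed

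\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

Write $\Phi=\eps^{1-1/(2q)}k^{a_q}$. We first fix a small constant $b=b(q)\le1/2$, and then take $c_q$ sufficiently small in terms of $b$ and $q$. Let $\iota=q\bmod2$, and set
\[
\ell=\bigl(2bk^{\iota/2}/\eps\bigr)^{1/q},\qquad R^2=k+\ell\sqrt k.
\]
Then $\ell/\sqrt k=(2b/(\eps k^{\lfloor q/2\rfloor}))^{1/q}\ge(2b/c_q)^{1/q}$. So we may assume that $\ell/\sqrt k$, $R/\sqrt k$ and $\eps n$ exceed any given absolute constant. We also have
\begin{equation}\label{eq:R}
\eps R\ge b^{\frac1{2q}}\Phi,\qquad R^2\le2k/\eps.
\end{equation}

\begin{lemma}[Moment matching]\label{lem:match}
Let $A_1$ be uniform on the sphere of radius $R$ in $\R^k$. There is a centered $2$-sub-Gaussian law $A_0$ such that $A=(1-\frac\eps2)A_0+\frac\eps2A_1$ has the same moments as $\cN(0,I_k)$ up to degree $2q+1$.
\end{lemma}

\begin{proof}
Let $\nu_0$ be the law of $(\chi_k^2-k)/\sqrt k$. By Stirling's formula, its density on $[0,1]$ is at least an absolute constant $c_0>0$. Define
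\[
\nu_1=\tfrac\eps2\,\delta_\ell+\iota\,b\,k^{(1-q)/2}\,\delta_{-\sqrt k}.
\]
Its moments of orders $0,\dots,q$ are at most $2b$ in absolute value. Indeed, for even $q$ they are at most $\frac\eps2\ell^q=b$. For odd $q$, the two atoms cancel in order $q$, and the lower moments are at most $b\sqrt k/\ell+b$ in absolute value.

Let $f$ be the polynomial of degree at most $q$ with $\int_0^1s^jf(s)\,ds=\int s^j\,d\nu_1$ for $0\le j\le q$. It depends linearly on these moments, so $\sup_{[0,1]}|f|\le C_qb\le c_0$ once $b$ is small. Thus $\nu=\nu_0+\nu_1-f\one_{[0,1]}\,ds$ is a probability measure on $[-\sqrt k,\infty)$ with the same first $q$ moments as $\nu_0$.

Let $A$ be the rotation-invariant law under which $(\|Z\|^2-k)/\sqrt k\sim\nu$. Its odd moments vanish, and its even moments up to degree $2q$ are Gaussian. The atom $\frac\eps2\delta_\ell$ corresponds to $\frac\eps2A_1$. The remainder, after normalization, is a symmetric law $A_0\le4\,\cN(0,I_k)+2\delta_0$. Its even moments in each direction are at most those of $\cN(0,4I_k)$, so it is $2$-sub-Gaussian.
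\end{proof}

Define $Q_U$ as the law of
\begin{equation}\label{eq:QU}
\tfrac1{\sqrt2}\,U^\top(Z+g')+(I_d-U^\top U)g,
\end{equation}
where $Z\sim A$, $g'\sim\cN(0,I_k)$ and $g\sim\cN(0,I_d)$ are independent. We will use the standard bound $\E e^{\|Y\|^2/16}\le2^{k/2}$, valid for centered $2$-sub-Gaussian $Y\in\R^k$.

\subsection{Proof of Theorem~\ref{thm:lower}(i)}

Let $\tilde X$ be the input to the testing problem. We view it as a corruption of a clean array $X$, use the estimator to recover $X$ approximately, and test how far the points have moved.

\paragraph{The clean array.}
Under $\mathbb P_0$, take $X=\tilde X$. Under $\mathbb P_1$, condition on $U$ and generate $X_i$ by \eqref{eq:QU}, with $Z_{0,i}\sim A_0$ in place of $Z$. Put each index into a set $O$ independently with probability $\eps/2$. Obtain $\tilde X$ by replacing $Z_{0,i}$ with $Z_{1,i}\sim A_1$ for $i\in O$. Then $\tilde X\sim Q_U^{\otimes n}$. Under either hypothesis, the $X_i$ are i.i.d., centered and $2$-sub-Gaussian.

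By the inequalities of Chebyshev and Markov, with probability at least $0.98$ we have $\eps n/4\le|O|\le\eps n$ and $\frac1n\sum_{i\in O}\|Z_{0,i}\|\le100\eps\sqrt k$. In that case $\tilde X$ is an admissible corruption, and under $\mathbb P_1$,
\begin{equation}\label{eq:far}
\|\tilde X-X\|_{1,k}\ge\frac1{\sqrt2\,n}\sum_{i\in O}\bigl(R-\|Z_{0,i}\|\bigr)\ge\frac{\eps R}8.
\end{equation}

Next, let $\omega=\max_{V\in\cV_k}\frac1n\sum_i[\|VX_i\|-C_0\sqrt k]_+$. For a large absolute constant $C_0$, each summand has mean at most $e^{-k}\le1/n\le\eps$. The vector contraction inequality of \citet{Mau} states that, for $1$-Lipschitz $h:\R^k\to\R$,
\[
\E\sup_V\sum_i\zeta_i\,h(VX_i)\le\sqrt2\;\E\sup_V\sum_i\langle\zeta_i',VX_i\rangle,
\]
where the $\zeta_i\in\{\pm1\}$ and $\zeta'_i\in\{\pm1\}^k$ are independent and uniform. The right side is at most $\sqrt{2k}\,\E\|\sum_i\zeta_i'X_i^\top\|_F\lesssim k\sqrt{nd}$. Symmetrization now gives $\E\omega\lesssim\eps+k\sqrt{d/n}\lesssim\eps\sqrt k$. So $\omega\lesssim\eps\sqrt k$ with probability at least $0.99$.

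\paragraph{From a measure to an array.}
Draw independent tags $s_i\sim\cN(0,I_k)$. Since $k\ge C\log n$, they are pairwise at least $\sqrt k$ apart with probability at least $0.99$. Run the estimator on the points $\frac12(s_i,\tilde X_i)$, and scale its output by $2$. Except with probability $1/5$, all the events above hold and the resulting $\hat P$ satisfies
\[
\W_{1,2k}\Bigl(\hat P,\frac1n\sum_i\delta_{(s_i,X_i)}\Bigr)\le\eta:=2c_q\Phi.
\]
Fix such an outcome, and let $(S,Y)\sim\hat P$. Compute an optimal $\W_1$ coupling of $S$ with $s_J$, where $J$ is uniform on $[n]$. It satisfies $\E\|S-s_J\|\le\eta$. Set $\hat X_j=\E[Y\mid J=j]$.

Fix $V\in\cV_k$. The map $(s,x)\mapsto(s,Vx)$ is a projection of rank $2k$. So we can extend the probability space to include a uniform index $I$ with $\E\|(S-s_I,V(Y-X_I))\|\le\eta$. Then $\E\|s_I-s_J\|\le2\eta$, and the separation of the tags gives $\Pr(I\ne J)\le2\eta/\sqrt k$. Consequently,
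\begin{align*}
\frac1n\sum_j\|V(\hat X_j-X_j)\|&\le\E\|V(Y-X_J)\|\le\eta+\E\bigl[(\|VX_I\|+\|VX_J\|)\one_{I\ne J}\bigr]\\
&\le\eta+2C_0\sqrt k\,\Pr(I\ne J)+2\omega\ \lesssim\ \eta+\eps\sqrt k.
\end{align*}
By \eqref{eq:R}, for small $c_q$ this gives $\sD_k(\hat X-X)\le\eps R/32$.

\paragraph{The test.}
Declare $\mathbb P_1$ if $\sD_k(\hat X-\tilde X)\ge\eps R/16$. On the events above, this statistic is at most $\eps R/32$ under $\mathbb P_0$. By \eqref{eq:far}, it is at least $3\eps R/32$ under $\mathbb P_1$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}(ii)}

Expand $f$ in the Hermite basis of $\R^{nd}$. By Cauchy--Schwarz, it suffices to show that
\[
\Xi:=\sum_{|\alpha|\le t}(\E_{\mathbb P_1}h_\alpha)^2\le e^{n\theta^{q+1}}.
\]
Let $\mathbf a_j\in(\R^k)^{\otimes j}$ be the symmetric tensor of degree-$j$ Hermite coefficients of $A$, normalized so that $\|\mathbf a_j\|^2=\sum_{|\alpha|=j}(\E_Ah_\alpha)^2$. We have $\mathbf a_0=1$, and $\mathbf a_j=0$ for $1\le j\le2q+1$ by Lemma~\ref{lem:match}. By Jensen's inequality and (F5) with $s=R^{-2}$,
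\begin{equation}\label{eq:herm}
\sum_jR^{-2j}\|\mathbf a_j\|^2\le\E_A\,e^{(k+\|Z\|^2)/R^2}\le C.
\end{equation}
From \eqref{eq:QU}, with $v'=Uv/\sqrt2$, the Hermite generating functions satisfy
\[
\E_{Y\sim Q_U}\,e^{\langle v,Y\rangle-\|v\|^2/2}=\E_A\,e^{\langle v',Z\rangle-\|v'\|^2/2}.
\]
So the degree-$j$ tensor of $Q_U$ is $2^{-j/2}(U^\top)^{\otimes j}\mathbf a_j$. For independent uniform $U,U'\in\cV_k$, it follows that
\[
\Xi=\E\sum_{j_1+\dots+j_n\le t}\ \prod_i2^{-j_i}\bigl\langle\mathbf a_{j_i},(UU'^\top)^{\otimes j_i}\mathbf a_{j_i}\bigr\rangle
\le\sum_{j_1+\dots+j_n\le t}\E\|UU'^\top\|_\op^{\,j_1+\dots+j_n}\prod_i\|\mathbf a_{j_i}\|^2.
\]
A $\frac14$-net of the unit sphere of $\R^k$ and concentration on the sphere of $\R^d$ give $\Pr(\|UU'^\top\|_\op>2s)\le2\cdot9^{2k}e^{-ds^2/2}$. Hence $\E\|UU'^\top\|_\op^j\le\lambda^j$ for all $j\le t$, where $\lambda=C\sqrt{(k+t)/d}$.

Take the constant in $\theta$ large enough. Then \eqref{eq:R} and $\theta\le1$ give $\lambda R^2\le1$, and \eqref{eq:herm} yields
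\[
\Xi\le\Bigl(1+\sum_{j\ge2q+2}\lambda^j\|\mathbf a_j\|^2\Bigr)^n\le\bigl(1+C(\lambda R^2)^{2q+2}\bigr)^n\le e^{n\theta^{q+1}},
\]
as required. \qed

\end{document}
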